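\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Rav}{R_{\mathrm{av}}}
\newcommand{\Rsym}{R_{\mathrm{sym}}}

\begin{document}
\title{On the Capacity of Linear Codes over Binary Asymmetric Channels under Minimum Distance Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask at what rates linear codes, with equiprobable codewords, are reliable on a binary asymmetric channel with crossover probabilities $p\leq q$, $p+q<1$, when they are decoded by minimum Hamming distance. If $2q-p\leq 1/2$, and in particular if $q\leq 1/4$, we prove that the supremum of these rates is the capacity of the binary symmetric channel with crossover probability $(p+q)/2$. In this range the converse holds for every linear code and every coset. Some restriction on $(p,q)$ is necessary: for each $p<1/2$, structured linear codes exceed this value when $q<1/2$ is close enough to $1/2$, and the supremum drops to zero for $q\geq 1/2$. For $1/4+p/2<q<1/2$ we obtain bounds but not the exact value.
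\end{abstract}

\section{Introduction}\label{SecIntro}

Let $BAC(p,q)$ be the memoryless binary channel that changes a $0$ into a $1$ with probability $p$ and a $1$ into a $0$ with probability $q$. Throughout, $(p,q)$ lies in the triangle $\T=\{(p,q): 0\leq p\leq q,\ 0<p+q<1\}$. We write $h$ for the binary entropy function and measure entropies and rates in nats.

Qureshi, Costa, Rodrigues and Firer \cite{QCRF} classified these channels by their maximum likelihood (ML) decoders. Two of them have the same decoder on all codes of all lengths exactly when they share the value of
\[
S(p,q)=\frac{\ln(1-p)-\ln q}{\ln(1-q)-\ln p},\qquad S(0,q)=0.
\]
The binary symmetric channels (BSCs) form the class $S=1$, whose decision criterion is minimum Hamming distance. One motivation for this classification is the risk of decoding with the criterion of the wrong class. For unrestricted codes such a mismatch costs no rate. All criteria with $S>0$ agree on constant weight codes, so each of them achieves the Shannon capacity \cite{CN95}. A nonzero linear code, however, never has constant weight.

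In this work we ask which rates remain achievable by \emph{linear} codes when $BAC(p,q)$ is decoded with the criterion of the BSC. We denote their supremum by $L(p,q)$ (Definition \ref{DefL}). This is the situation whenever an ordinary syndrome decoder is used on an asymmetric medium. The natural rates to compare with are
\[
\Rav=\ln 2-h\Big(\frac{p+q}{2}\Big)\qquad\text{and}\qquad
\Rsym=h\Big(\frac{1+p-q}{2}\Big)-\frac{h(p)+h(q)}{2}.
\]
The first is the capacity of the averaged BSC. The second is the mutual information of $BAC(p,q)$ with uniform input, which is the limit for linear codes under ML decoding (see \cite[Sec.~6.2]{Gallager} and \cite{AG71}).

The rate $\Rav$ is the generalized mutual information \cite{KS93,MKLS94} of the Hamming metric with uniform input, and random linear codes achieve it when $q<1/2$. Random coding does not settle the question, because structured codes can do better under a mismatched decoder \cite{Lapidoth96}. Indeed, a published converse for binary input channels was refuted in this way \cite{SSMG15,Scarlett26}. General converses such as \cite{KG21} apply to all codes, so here they cannot go below the Shannon capacity. Linear codes and their cosets were compared on asymmetric channels in \cite{WKP05}, for low-density ensembles under belief propagation. To our knowledge, the best bounds available in the literature for $q<1/2$ are $\Rav\leq L(p,q)\leq\Rsym$. We improve both of them.

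\begin{enumerate}
\item If $2q-p\leq 1/2$, then $L(p,q)=\Rav$ (Theorem \ref{MainTheorem}). The usual count of syndromes does not prove this. The noise depends on the codeword, so the parity checks of the code make the noise symbols dependent and lower their entropy. We show that, in this range, the same checks lower the entropy of the syndrome by at least as much.
\item If $q<1/2$ and $(q-p)^2>(1-p-q)^2\sqrt{(p+q)(2-p-q)}$, then $L(p,q)>\Rav$ (Theorem \ref{TheoGain}). Here a suitable linear code profits from the dependence between the noise symbols, although the decoder only measures Hamming distances.
\end{enumerate}

The converse exchanges one coordinate at a time, as in the comparison of channels of K\"orner and Marton \cite{KM77}. It also uses comparison with an erasure channel, in the spirit of \cite{Sam16,PW17}. The construction is a linear version of superposition coding for mismatched decoding \cite{SB15,SMG16}.

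Section \ref{SecLinear} defines the linear capacity of a decision criterion and reduces the converse to an entropy inequality. Section \ref{SecMain} proves this inequality and the main theorem. Section \ref{SecFurther} deals with the remaining channels: it gives an upper bound valid for all $q<1/2$ and the codes that exceed $\Rav$. The random coding arguments are collected in the Appendix.

\section{Linear capacity of a decision criterion}\label{SecLinear}

For $s\geq0$, a received word $y$ and a codeword $x$ in $\F_2^n$, let
\[
d_s(y,x)=s\cdot\#\{j: x_j=1,\ y_j=0\}+\#\{j: x_j=0,\ y_j=1\}.
\]
If $p>0$, then $\ln\big(\Pr(y|y)/\Pr(y|x)\big)=d_{S(p,q)}(y,x)\ln\frac{1-q}{p}$, so ML decoding minimizes $d_{S(p,q)}$. Up to normalization, this is the discrepancy studied in \cite{CR20}. The function $d_1$ is the Hamming distance.

\begin{definition}\label{DefL}
Let $s>0$, let $X$ be uniform on a code $C\subseteq\F_2^n$, and let $Y$ be the output of $BAC(p,q)$ with input $X$. We denote by $P_s(C)$ the probability that $X$ is not the unique minimizer of $d_s(Y,\cdot)$ on $C$. The \emph{linear capacity} $L_s(p,q)$ is the supremum of the numbers $R$ for which there is a sequence of linear codes $C$, with lengths $n\to\infty$, such that $\ln|C|\geq nR$ and $P_s(C)\to0$. We put $L(p,q)=L_1(p,q)$.
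\end{definition}

Breaking ties uniformly at random reduces the error probability by a factor of at most two, and hence gives the same capacities. We will use the parameters
\[
\tau=\frac{p+q}{2},\qquad \rho=1-p-q,\qquad \beta=q-p,\qquad r=\rho-\beta=1-2q.
\]
Note that $\rho+\beta=1-2p\leq1$, and that $q<1/2$ is equivalent to $\beta<\rho$. The next two propositions are elementary and are proved in the Appendix.

\begin{proposition}\label{PropBasic}
If $q<1/2$, then $L(p,q)\geq\Rav$. If $q\geq1/2$, then $L(p,q)=0$.
\end{proposition}

\begin{proposition}\label{PropMonotone}
If $S(p,q)<s\leq s'$, then $P_s(C)\leq2P_{s'}(C)$ for every code $C$. In particular, $L_{s'}(p,q)\leq L_s(p,q)$.
\end{proposition}

From now on we represent the bits $0$ and $1$ by the signs $+1$ and $-1$. A linear code of dimension $k$ is then a subgroup $C$ of $\{\pm1\}^n$ of order $2^k$, under the coordinatewise product. We allow the transmitted word $X$ to be uniform on any coset of $C$. A coordinate that is constant on $C$ can be deleted without changing the decisions, so we assume that there is none. Then each $X_j$ is a uniform sign.

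The output is $Y=XN$, where $N$ is the \emph{noise}. Given $X$, the signs $N_j$ are independent and
\begin{equation}\label{EqNoise}
\E[N_j\mid X]=\rho+\beta X_j .
\end{equation}
The \emph{syndrome} is the coset $NC$. Let $A$ be uniform on $C$ and independent of $(X,N)$, and put
\[
T=AN,\qquad B=AX.
\]
Thus $T$ is a uniformly chosen element of the syndrome. Given $(A,X)$, the signs $T_j$ are independent with means $\rho A_j+\beta B_j$.

\begin{definition}
The \emph{total correlation} of a random vector $U=(U_1,\ldots,U_n)$ is
\[
\Delta(U)=\sum_{j=1}^nH(U_j)-H(U)=\sum_{j=1}^nI(U_j;U_{<j}),
\]
where $U_{<j}=(U_1,\ldots,U_{j-1})$.
\end{definition}

\begin{proposition}\label{PropIdentity}
With the above notation, let $P$ be the error probability of minimum distance decoding. Then
\[
k\ln2-n\Rav+\Delta(T)-\Delta(N)=H(N\mid NC)\leq(1+kP)\ln2 .
\]
\end{proposition}

\begin{proof}
We have $H(N)=nh(\tau)-\Delta(N)$. Each $T_j$ is uniform and $H(T)=H(NC)+k\ln2$, so $H(NC)=(n-k)\ln2-\Delta(T)$. Subtracting gives the equality. Decoding is correct exactly when $N$ is the unique word of least weight in $NC$. This coset has $2^k$ elements, so Fano's inequality gives the upper bound.
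\end{proof}

To compute total correlations we use the even convex function
\[
\phi(x)=\ln2-h\Big(\frac{1-x}{2}\Big)=\sum_{i\geq1}\frac{x^{2i}}{2i(2i-1)},\qquad -1\leq x\leq1 .
\]
It satisfies $\phi(1)=\ln2$ and $\phi''(x)=1/(1-x^2)$. If $V$ is a uniform sign, then $I(V;U)=\E\,\phi(\E[V|U])$ for every $U$.

\begin{example}\label{ExParity}
Let $n\geq2$, $\chi(w)=w_1\cdots w_n$, and let $X$ be uniform on the single parity check code $\{w:\chi(w)=1\}$. By (\ref{EqNoise}), the law of $N$ is
\begin{equation}\label{EqNu}
\nu(w)=\mu(w)+2^{-n}\beta^n\chi(w),\qquad\text{where}\quad\mu(w)=\prod_{j=1}^n\frac{1+\rho w_j}{2}.
\end{equation}
Hence $\Delta(N)>0$ whenever $p<q$, which by Proposition \ref{PropIdentity} works in favor of the code. On the other hand, the syndrome is biased and $\Delta(T)=\phi(\rho^n+\beta^n)$, which works against it.
\end{example}

\section{Determining the linear capacity of the symmetric criterion}\label{SecMain}

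We will prove that $\Delta(T)\geq\Delta(N)$ for every code when $2q-p\leq1/2$, a condition equivalent to $\beta\leq r/2$. The difficulty is that $T$ is a noisy mixture of two words, $A$ and $B$, and the dependence created by one of them could cancel that created by the other. We control this cancellation by the quantity
\[
\Lambda=\sum_{j=1}^n\E\,\phi(rx_j),\qquad\text{where}\quad x_j=\E[X_j\mid N_{<j}].
\]

For $\lambda,\omega\in[0,1]$, let $K_{\lambda,\omega}$ be the memoryless channel that, on input $x\in\{\pm1\}$, returns an erasure with probability $1-\lambda$ and otherwise returns a sign with mean $\omega x$. Thus $K_{\lambda,1}$ is an erasure channel, and $K_{1,r}$ is the BSC with crossover probability $q$.

\begin{lemma}\label{LemmaExchange}
Let $q<1/2$ and $0<t\leq1$, and suppose that
\begin{equation}\label{EqHyp}
\lambda\,\phi(\omega x)\leq t\,\frac{\rho}{r}\,\phi(rx)\qquad\text{for all }x\in[-1,1].
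\end{equation}
If $Z$ is the output of $K_{\lambda,\omega}$ with input $X$, then
\[
\Delta(T)\geq\frac1t\,\Delta(Z)-\frac{\beta}{r}\,\Lambda .
\]
\end{lemma}

\begin{proof}
For $a,b\in[-1,1]$ we have the convex combination $ra=\frac r\rho(\rho a+\beta b)+\frac\beta\rho(-rb)$. Since $\phi$ is convex and even,
\begin{equation}\label{EqConvex}
\phi(\rho a+\beta b)\geq\frac\rho r\,\phi(ra)-\frac\beta r\,\phi(rb).
\end{equation}
Using independent randomness, let $Z'$ be the output of $K_{\lambda,\omega}$ with input $A$, and let $T'$ be the output of $K_{t,1}$ with input $T$. The law of $X$ is a translate of that of $A$, so $\Delta(Z')=\Delta(Z)$. For $0\leq j\leq n$ define
\[
D_j=\Delta(T'_1,\ldots,T'_j,Z'_{j+1},\ldots,Z'_n).
\]
For $j\geq1$ put $O_j=(T'_{<j},Z'_{>j})$, $a_j=\E[A_j|O_j]$ and $b_j=\E[B_j|O_j]$. The vectors defining $D_j$ and $D_{j-1}$ differ only in the coordinate $j$. Moreover, given $(A,X)$, both $T'_j$ and $Z'_j$ are independent of $O_j$. Therefore
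\begin{align*}
D_j-D_{j-1}&=I(T'_j;O_j)-I(Z'_j;O_j)\\
&=t\,\E\,\phi(\rho a_j+\beta b_j)-\lambda\,\E\,\phi(\omega a_j)\ \geq\ -t\,\frac\beta r\,\E\,\phi(rb_j),
\end{align*}
by (\ref{EqConvex}) and (\ref{EqHyp}).

Let $W$ consist of $A$, $Z'$ and the erasure pattern of $T'$. Since $W$ is independent of $(X,N)$, we have $\E[B_j\mid W,N_{<j}]=A_jx_j$. Since $O_j$ is a function of $(W,N_{<j})$, it follows that $b_j=\E[A_jx_j|O_j]$. Jensen's inequality now gives $\E\,\phi(rb_j)\leq\E\,\phi(rx_j)$. Summing over $j$, we obtain
\[
\Delta(T')=D_n\geq D_0-t\,\frac\beta r\,\Lambda=\Delta(Z)-t\,\frac\beta r\,\Lambda .
\]
Finally, $I(T'_j;T'_{<j})=t\,I(T_j;T'_{<j})\leq t\,I(T_j;T_{<j})$, so $\Delta(T')\leq t\,\Delta(T)$.
\end{proof}

We apply this lemma with an erasure channel when $r$ is large and with a BSC when $r$ is small.

\begin{lemma}\label{LemmaErasure}
If $0<\beta\leq r/2$ and $r^2\geq1/5$, then $\Delta(T)\geq\Delta(N)$.
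\end{lemma}

\begin{proof}
We take $(\lambda,\omega)=(\beta,1)$ and $t=\beta r\ln2/(\rho\,\phi(r))$. Since $\rho=r+\beta\geq3\beta$ and $r\geq1/\sqrt5$,
\[
\frac{\rho\,\phi(r)}{\beta r}\geq3\Big(\frac r2+\frac{r^3}{12}+\frac{r^5}{30}\Big)>0.694>\ln2,
\]
so $t\leq1$. Condition (\ref{EqHyp}) reads $\phi(r)\phi(x)\leq\phi(1)\phi(rx)$. This is Chebyshev's sum inequality for the nonincreasing sequences $r^{2i}$ and $x^{2i}$, with weights $1/(2i(2i-1))$.

Let $Z$ be the output of $K_{\beta,1}$ with input $X$. By (\ref{EqNoise}), we may generate $N$ from $Z$ by replacing each erasure with an independent sign of mean $\rho/(1-\beta)\leq1$. Since $X$ is uniform on a coset of a linear code, for every set $J$ of coordinates the sign $X_j$ is either determined by $X_J$ or independent of $X_J$. Let $\pi_j$ be the probability that the first alternative holds when $J$ is the set of unerased coordinates before $j$, and let $\Pi=\sum_j\pi_j$. The set $J$ is independent of $X$, so
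\[
I(Z_j;Z_{<j})=\beta\pi_j\ln2,\qquad
\E\,\phi\big(r\,\E[X_j|Z_{<j}]\big)=\pi_j\phi(r),\qquad
I(N_j;Z_{<j})=\pi_j\,\iota,
\]
where $\iota=I(X_j;N_j)=h(\tau)-\frac12(h(p)+h(q))$. As $N_{<j}$ is generated from $Z_{<j}$, Jensen's inequality and the data processing inequality give
\[
\Delta(Z)=\beta\,\Pi\ln2,\qquad\Lambda\leq\phi(r)\,\Pi,\qquad\Delta(N)\leq\iota\,\Pi .
\]
By Lemma \ref{LemmaExchange},
\[
\Delta(T)\geq\frac\rho r\,\phi(r)\,\Pi-\frac\beta r\,\phi(r)\,\Pi=\phi(r)\,\Pi .
\]

It remains to check that $\iota\leq\phi(r)$. The derivative $h'$ is convex on $(0,1/2]$, so for fixed $\beta$ the quantity $\iota$ is nonincreasing in $p$ as long as $q\leq1/2$. Hence $\iota\leq h(\beta/2)-h(\beta)/2$, and this bound increases with $\beta$. Adding $\beta\leq q$ and $\beta\leq r/2=1/2-q$ gives $\beta\leq1/4$. Therefore
\[
\iota\leq h(1/8)-\tfrac12h(1/4)=0.0956\ldots<\tfrac1{10}\leq r^2/2\leq\phi(r).\qedhere
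\]
\end{proof}

\begin{lemma}\label{LemmaSymmetric}
If $0<\beta\leq r/2$ and $r^2\leq1/5$, then $\Delta(T)\geq\Delta(N)$.
\end{lemma}

\begin{proof}
Let $Z$ be the output of $K_{1,r}$ with input $X$, independent of $N$ given $X$. Condition (\ref{EqHyp}) holds with $t=r/\rho$, so
\begin{equation}\label{EqBSC}
\Delta(T)\geq\frac\rho r\,\Delta(Z)-\frac\beta r\,\Lambda .
\end{equation}
We claim that $g(x)=\phi(rx)-\phi(\rho+\beta x)$ is convex on $[-1,1]$. We have $\rho+\beta\leq2r<1$, and
\[
g''(x)\geq0\iff\frac{\beta^2}{1-(\rho+\beta x)^2}\leq\frac{r^2}{1-r^2x^2}\iff\beta^2\leq r^2(1-\rho^2-2\rho\beta x).
\]
The last inequality holds because $\beta^2\leq r^2/4$ and $\rho^2+2\rho\beta\leq15r^2/4\leq3/4$.

The convexity of $g$ is van Dijk's criterion \cite{vanDijk} for $X_i\to Z_i$ to be less noisy than $X_i\to N_i$. Explicitly, let $X_i$ have any law, let $U$ be independent of $(N_i,Z_i)$ given $X_i$, and put $m=\E[X_i|U]$. Then
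\begin{equation}\label{EqLessNoisy}
I(U;Z_i)-I(U;N_i)=\E\,g(m)-g(\E\,m)\geq0 .
\end{equation}
Now $\Lambda=\sum_jI(Z_j;N_{<j})$. Taking $i=j$ and $U=N_{<j}$ in (\ref{EqLessNoisy}) gives $\Delta(N)\leq\Lambda$. Next, for $i<j$, apply (\ref{EqLessNoisy}) with $U=Z_j$, conditionally on $O=(N_1,\ldots,N_{i-1},Z_{i+1},\ldots,Z_{j-1})$. This gives $I(Z_j;O,N_i)\leq I(Z_j;O,Z_i)$. Using it for $i=j-1,\ldots,1$ in turn, we get $I(Z_j;N_{<j})\leq I(Z_j;Z_{<j})$, and so $\Lambda\leq\Delta(Z)$. By (\ref{EqBSC}),
\[
\Delta(T)\geq\frac{\rho-\beta}{r}\,\Lambda=\Lambda\geq\Delta(N).\qedhere
\]
\end{proof}

The two cases together give our main theorem.

\begin{theorem}\label{MainTheorem}
Let $(p,q)\in\T$ satisfy $2q-p\leq1/2$. If a binary linear code of length $n$ and dimension $k$, or a coset of such a code, has error probability $P$ on $BAC(p,q)$ under minimum distance decoding, then
\begin{equation}\label{EqMain}
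(1-P)\,k\ln2\leq n\Rav+\ln2 .
\end{equation}
Consequently,
\[
L(p,q)=\ln2-h\Big(\frac{p+q}{2}\Big).
\]
\end{theorem}

\begin{proof}
The hypotheses imply $q<1/2$ and $\beta\leq r/2$. Deleting the constant coordinates preserves $k$ and $P$ and does not increase the right side of (\ref{EqMain}), so we may assume that there are none. If $\beta=0$, the noise symbols are independent and $\Delta(N)=0\leq\Delta(T)$. If $\beta>0$, then $\Delta(N)\leq\Delta(T)$ by Lemma \ref{LemmaErasure} or Lemma \ref{LemmaSymmetric}. Proposition \ref{PropIdentity} gives (\ref{EqMain}), and hence $L(p,q)\leq\Rav$. The opposite inequality is in Proposition \ref{PropBasic}.
\end{proof}

The theorem covers the triangle with vertices $(0,0)$, $(0,1/4)$ and $(1/2,1/2)$. This is half, by area, of the region where $L$ is positive, and it contains every channel with $q\leq1/4$. Since $S(p,q)<1$ for $p<q$, Proposition \ref{PropMonotone} extends the converse to the criteria that assume an asymmetry in the wrong direction.

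\begin{corollary}
If $p<q$ and $2q-p\leq1/2$, then $L_s(p,q)\leq\Rav$ for all $s\geq1$, with equality for $s=1$.
\end{corollary}

\begin{remark}
The decoder enters the proof only through Fano's inequality. For $2q-p\leq1/2$ and codes without constant coordinates, (\ref{EqMain}) therefore holds for every decoder that estimates the noise from the syndrome alone, even if it is designed with knowledge of $p$ and $q$.
\end{remark}

\begin{example}
For the $Z$-channel $BAC(0,q)$, the largest achievable rates in bits are as follows. The first column of rates is given by Theorem \ref{MainTheorem}.
\begin{center}
\begin{tabular}{c|c|c|c}
$q$ & linear codes, Hamming distance & linear codes, ML & all codes, Hamming distance or ML\\ \hline
$0.10$ & $0.714$ & $0.758$ & $0.763$\\
$0.25$ & $0.456$ & $0.549$ & $0.558$
\end{tabular}
\end{center}
For $q=1/4$, linearity alone costs less than $2\%$ of the capacity and the Hamming criterion alone costs nothing. Together they cost about $18\%$.
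\end{example}

\section{Further remarks}\label{SecFurther}

\subsection{An upper bound for all channels with $q<1/2$}

Outside the triangle of Theorem \ref{MainTheorem}, we can still show that linear codes recover less than half of the gap between $\Rav$ and $\Rsym$.

\begin{proposition}\label{PropGeneral}
If $p<q<1/2$, then
\[
L(p,q)\leq\Rav+\frac{q-p}{1-2p}\,(\Rsym-\Rav)<\frac{\Rav+\Rsym}{2}<\Rsym .
\]
\end{proposition}

\begin{proof}
We keep the notation of Section \ref{SecLinear}, and put $\gamma=\beta/\rho<1$ and $F=(1+kP)\ln2$. We have $\E[Y_j|X]=\beta+\rho X_j$. Let $Y'$ be the output of $K_{\gamma,1}$ with input $Y$, and replace each erasure of $Y'$ with an independent sign of mean $\rho+\beta$. Given $X$, the resulting signs are independent with means
\[
\gamma(\beta+\rho X_j)+(1-\gamma)(\rho+\beta)=\rho+\beta X_j ,
\]
so they have the law of $N$. By data processing and the last step in the proof of Lemma \ref{LemmaExchange}, $\Delta(N)\leq\Delta(Y')\leq\gamma\,\Delta(Y)$. By Fano's inequality,
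\[
\Delta(Y)=n\Rsym-I(X;Y)\leq n\Rsym-k\ln2+F .
\]
Since $\Delta(T)\geq0$, Proposition \ref{PropIdentity} gives $k\ln2\leq n\Rav+\Delta(N)+F$. Combining these bounds,
\[
k\ln2\leq n\,\frac{\Rav+\gamma\Rsym}{1+\gamma}+F .
\]
This proves the first inequality, as $\gamma/(1+\gamma)=(q-p)/(1-2p)<1/2$. For the other two, note that $\Rsym-\Rav=H(N_1)-H(X_1|Y_1)=I(N_1;Y_1)$. This is positive because $\E[N_1Y_1]=0$, whereas $\E[N_1]\,\E[Y_1]=\rho\beta>0$.
\end{proof}

\subsection{Structured codes do better next to the line $q=1/2$}

We now show that the formula of Theorem \ref{MainTheorem} does not hold for all $q<1/2$. For even $\ell\geq4$, consider the single parity check code and the repetition code of length $\ell$,
\[
G_0=\{w\in\{\pm1\}^\ell:\chi(w)=1\}\ \supseteq\ G_1=\{\pm(1,\ldots,1)\}.
\]
Our codes are spanned by random words of $G_0^m$ together with random words of $G_1^m$. When $4$ divides $\ell$, the dependence that the parity check creates in the noise makes the repetition code slightly more reliable. We will see that this gain can exceed the cost of the check.

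Let $\mu$ and $\nu$ be the distributions in (\ref{EqNu}) with $n=\ell$. For $0<\theta\leq1$ and $\sigma=\pm1$, define
\[
f(w)=\ln\Big(1+\frac{\mu(-w)}{\mu(w)}\Big),\qquad
\Gamma_\sigma=\sum_{w:\,\chi(w)=\sigma}\big(\mu(w)^{1/\theta}+\mu(-w)^{1/\theta}\big)^\theta .
\]
The following coding lemma is proved in the Appendix.

\begin{lemma}\label{LemmaSuperposition}
Suppose that $\beta^2+1/\ell<\rho^2$. If $R_1,R_2>0$ satisfy
\[
R_2<\ln2-\E_\nu f\qquad\text{and}\qquad R_1+\theta R_2<\ell\Rav-(1-\theta)\ln2-\E_\nu\ln\Gamma_{\chi(w)},
\]
then $L(p,q)\geq(R_1+R_2)/\ell$.
\end{lemma}

\begin{lemma}\label{LemmaFourier}
If $4$ divides $\ell$, then $\E_\nu f=\E_\mu f-\beta^\ell J_\ell$, where $J_\ell>0$ and $J_\ell^{1/\ell}\to1$ as $\ell\to\infty$.
\end{lemma}

\begin{proof}
By (\ref{EqNu}), the identity holds with $J_\ell=-2^{-\ell}\sum_w\chi(w)f(w)$. Put $\alpha=\operatorname{artanh}\rho>0$ and $\Sigma(w)=\sum_jw_j$. Then
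\[
f(w)=\ln2-\alpha\Sigma(w)+\ln\cosh(\alpha\Sigma(w)),
\]
and only the last term contributes to $J_\ell$. Integrating the classical formula $\tanh x=\int_0^\infty\sin(xu)/\sinh(\pi u/2)\,du$ gives
\[
\ln\cosh x=\int_0^\infty\frac{1-\cos(xu)}{u\sinh(\pi u/2)}\,du .
\]
Since $2^{-\ell}\sum_w\chi(w)e^{\mathrm{i}\alpha u\Sigma(w)}=(\mathrm{i}\sin\alpha u)^\ell=\sin^\ell(\alpha u)$, we obtain
\[
J_\ell=\int_0^\infty\frac{\sin^\ell(\alpha u)}{u\sinh(\pi u/2)}\,du .
\]
Thus $0<J_\ell\leq J_4$. Restricting the integral to small intervals around $\pi/(2\alpha)$ shows that $\liminf J_\ell^{1/\ell}\geq1$.
\end{proof}

\begin{lemma}\label{LemmaTaylor}
There is an absolute constant $\kappa$ such that, for $a,b>0$ and $\theta=1-\varepsilon\in[1/2,1]$,
\[
(a^{1/\theta}+b^{1/\theta})^\theta\leq a+b-\varepsilon\Big(a\ln\big(1+\tfrac ba\big)+b\ln\big(1+\tfrac ab\big)\Big)+\kappa\,\varepsilon^2\sqrt{ab}.
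\]
\end{lemma}

\begin{proof}
By symmetry and homogeneity we may take $a=1\geq b$. Let $z=b^{1/\theta}\leq b$ and $\Phi(\theta)=(1+z)^\theta\leq2$. Then
\[
(\ln\Phi)'=h\Big(\frac{z}{1+z}\Big),\qquad(\ln\Phi)''=\frac{z\ln^2z}{\theta(1+z)^2}.
\]
Both expressions are $O(\sqrt z)$, uniformly for $0<z\leq1$ and $\theta\in[1/2,1]$. Hence $\Phi''=O(\sqrt b)$ on $[1/2,1]$. Since $\Phi'(1)=\ln(1+b)+b\ln(1+1/b)$, the lemma follows from Taylor's formula at $\theta=1$.
\end{proof}

\begin{theorem}\label{TheoGain}
Let $(p,q)\in\T$ satisfy $q<1/2$ and
\begin{equation}\label{EqGainRegion}
(q-p)^2>(1-p-q)^2\sqrt{(p+q)(2-p-q)} .
\end{equation}
Then $L(p,q)>\Rav$.
\end{theorem}

\begin{proof}
Put $\zeta=\sqrt{1-\rho^2}$, so that (\ref{EqGainRegion}) reads $\beta^2>\rho^2\zeta$. Choose $c$ with $\rho^2/\beta<c<\beta/\zeta$. Then $c<1$, because $\beta\leq1-\rho<\zeta$. Let $\ell$ be a large multiple of $4$, and put $\varepsilon=c^\ell$, $\theta=1-\varepsilon$ and
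\[
\delta=-\varepsilon\,\E_\nu f-\E_\nu\ln\Gamma_{\chi(w)} .
\]
We first show that $\delta>0$. We have $\sum_w\sqrt{\mu(w)\mu(-w)}=\zeta^\ell$ and $0\leq\ln(1+x)\leq\sqrt x$ for $x\geq0$. Hence
\[
|\E_\mu[\chi f]|\leq\E_\mu f\leq\zeta^\ell .
\]
Apply Lemma \ref{LemmaTaylor} with $a=\mu(w)$ and $b=\mu(-w)$, and sum over the set $\{\chi(w)=\sigma\}$, which is invariant under $w\mapsto-w$. This gives
\[
\ln\Gamma_\sigma\leq\Gamma_\sigma-1\leq\sigma\rho^\ell-\varepsilon\big(\E_\mu f+\sigma\,\E_\mu[\chi f]\big)+\kappa\,\varepsilon^2\zeta^\ell .
\]
We average this with $\sigma=\chi(w)$, using $\E_\nu\chi=\rho^\ell+\beta^\ell\in[0,2\rho^\ell]$. Together with Lemma \ref{LemmaFourier}, we get
\[
\delta\geq(c\beta)^\ell J_\ell-2(\rho^2)^\ell-2(c\rho\zeta)^\ell-\kappa\,(c^2\zeta)^\ell .
\]
By the choice of $c$, both $\rho^2$ and $c^2\zeta$ are smaller than $c\beta$. So is $c\rho\zeta$, because $\rho\zeta<\rho\sqrt\zeta<\beta$. Since $J_\ell^{1/\ell}\to1$, we conclude that $\delta>0$ for large $\ell$.

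Now put $R_2^*=\ln2-\E_\nu f$ and $R_1^*=\ell\Rav+\delta-R_2^*$. For large $\ell$ both are positive, because $0\leq\E_\nu f\leq\zeta^\ell$. Also $\beta^2+1/\ell<\rho^2$ for large $\ell$, because $q<1/2$. The pair $(R_1^*,R_2^*)$ gives equality in both conditions of Lemma \ref{LemmaSuperposition}. Applying that lemma to slightly smaller rates, we obtain $L(p,q)\geq\Rav+\delta/\ell$.
\end{proof}

For fixed $p<1/2$, the ratio $\beta/\rho$ tends to $1$ as $q\to1/2$, while $\zeta$ tends to a limit smaller than $1$. This gives the following consequence.

\begin{corollary}
For every $p<1/2$ there is $q_0<1/2$ such that $L(p,q)>\Rav$ for $q_0<q<1/2$.
\end{corollary}

\begin{example}
For the $Z$-channel, (\ref{EqGainRegion}) becomes $q^3>(1-q)^4(2-q)$. Thus $L(0,q)$ equals $\ln2-h(q/2)$ for $q\leq1/4$, is strictly larger for $0.481\leq q<1/2$, and is zero for $q\geq1/2$.
\end{example}

The gain obtained in Theorem \ref{TheoGain} is very small, and we do not claim that either of the two regions is the largest possible. We have not determined $L(p,q)$ for $1/4+p/2<q<1/2$, nor the boundary of the set where $L(p,q)=\Rav$. The capacities $L_s(p,q)$ of the other mismatched criteria also remain to be determined.

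\section*{Appendix}

In the two random coding proofs, a message counts as wrongly decoded if the codeword of another message is at least as close to the output. An encoder that is linear but not injective then has error probability $1$. Hence, if the error probability averaged over the ensemble tends to zero, there are linear codes of full dimension whose error probability tends to zero.

\medskip
\noindent{\sf Proof of Proposition \ref{PropBasic}.}
Let $q<1/2$ and $0<R<\Rav$. Choose a $k\times n$ binary generator matrix uniformly at random, with $k=\lceil nR/\ln2\rceil$. The zero message has probability $2^{-k}\to0$, so fix a nonzero message. Its codeword $X$ is uniform on all words. The relative distance from $Y$ to $X$ tends to $\tau=(1-\rho)/2$ in probability. The relative distance from $Y$ to the zero codeword tends to $(1-\beta)/2>\tau$. The codeword of any other message is uniform and independent of $(X,Y)$. For small $\epsilon>0$, it lies within distance $n(\tau+\epsilon)$ of $Y$ with probability at most $2^{-n}e^{nh(\tau+\epsilon)}$. Choosing $\epsilon$ with $R<\ln2-h(\tau+\epsilon)$, the union bound shows that the error probability tends to zero.

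Now let $q\geq1/2$, and let $C$ be a nonzero linear code. With probability at least $1/2$ the transmitted codeword is nonzero. In that case, with probability at least $1/2$ the channel changes at least half of its ones, and then the zero word is at least as close to the output. Hence $P_1(C)\geq1/4$. \hfill$\square$

\medskip
\noindent{\sf Proof of Proposition \ref{PropMonotone}.}
Put $s_0=S(p,q)$. If $p>0$, the minimizers of $d_{s_0}(Y,\cdot)$ are the ML codewords. Since ML decoding is optimal, $X$ fails to be one of them with probability at most $P_{s'}(C)$. If $p=0$, then $d_{s_0}(Y,X)=0$ and $X$ is always a minimizer. Thus, with probability at least $1-2P_{s'}(C)$, all the affine functions
\[
u\mapsto d_u(Y,x)-d_u(Y,X),\qquad x\in C\setminus\{X\},
\]
are nonnegative at $s_0$ and positive at $s'$. They are then positive at $s$. \hfill$\square$

\medskip
\noindent{\sf Proof of Lemma \ref{LemmaSuperposition}.}
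Let $n=\ell m$ with $m\to\infty$, and let $k_i=\lceil mR_i/\ln2\rceil$ for $i=1,2$. Choose independent, uniformly random group homomorphisms
\[
u:\F_2^{k_1}\to G_0^m,\qquad v:\F_2^{k_2}\to G_1^m,
\]
and encode the message $(\xi,\eta)$ as $X=u(\xi)v(\eta)$. We may assume that $\xi\neq0$. Then $X$ is uniform on $G_0^m$ and independent of $v$. By Example \ref{ExParity}, the blocks $N^{(1)},\ldots,N^{(m)}$ of the noise are independent with law $\nu$.

The message $(\xi+\xi',\eta+\eta')$ has codeword $XV$, where $V=u(\xi')v(\eta')$. Since $\rho>0$, this codeword is at least as close to the output as $X$ if and only if
\begin{equation}\label{EqEvent}
\prod_{i=1}^m\frac{\mu(N^{(i)}V^{(i)})}{\mu(N^{(i)})}\geq1 .
\end{equation}
We distinguish three kinds of competing messages.

\noindent$\bullet$ \emph{$\xi'=0$ and $\eta'\neq0$.} Here $V$ is uniform on $G_1^m$ and independent of $N$. By Markov's inequality and the union bound, the probability given $N$ that (\ref{EqEvent}) holds for some $\eta'\neq0$ is at most
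\[
2^{k_2}\prod_{i=1}^m\tfrac12\,e^{f(N^{(i)})}.
\]
By the law of large numbers and the first rate condition, this tends to zero in probability.

\noindent$\bullet$ \emph{$\xi'=\xi$.} The competing codeword lies in $G_1^m$, so its real inner product with $Y$ is at most $\sum_i|\Sigma(Y^{(i)})|$, where $\Sigma$ denotes the sum of the coordinates. The coordinates of a block $Y^{(i)}$ are pairwise independent with mean $\beta$. Hence
\[
\E|\Sigma(Y^{(i)})|\leq\ell\sqrt{\beta^2+1/\ell}<\ell\rho .
\]
The inner product of $X$ with $Y$ is $\sum_i\Sigma(N^{(i)})$, and each term has mean $\ell\rho$. By the law of large numbers, $X$ is strictly closer to $Y$ than all of $G_1^m$ with probability tending to one.

\noindent$\bullet$ \emph{$\xi'\notin\{0,\xi\}$.} Since $\xi$ and $\xi'$ are linearly independent, $U=u(\xi')$ is uniform on $G_0^m$ and independent of $(X,N,v)$. Condition on $N$ and on the coset $UG_1^m$. For each $\eta'$, the word $V$ is then uniform on this coset. Raise (\ref{EqEvent}) to the power $1/\theta$, and use Markov's inequality, the union bound over $\eta'$, and $\min\{1,x\}\leq x^\theta$. The conditional probability that (\ref{EqEvent}) holds for some $\eta'$ is at most
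\[
2^{\theta k_2}\prod_{i=1}^m\frac{\big(\mu(N^{(i)}U^{(i)})^{1/\theta}+\mu(-N^{(i)}U^{(i)})^{1/\theta}\big)^\theta}{2^\theta\,\mu(N^{(i)})}.
\]
Given $N$ alone, the words $N^{(i)}U^{(i)}$ are independent, and each is uniform on the $2^{\ell-1}$ words $w$ with $\chi(w)=\chi(N^{(i)})$. Averaging over $U$ and summing over $\xi'$, the probability given $N$ of an error of this kind is at most
\[
2^{k_1+\theta k_2}\prod_{i=1}^m\frac{\Gamma_{\chi(N^{(i)})}}{2^{\ell-1+\theta}\,\mu(N^{(i)})}.
\]
The distributions $\nu$ and $\mu$ have the same marginals, so $\E_\nu\ln\mu=-\ell h(\tau)$. By the law of large numbers and the second rate condition, this bound also tends to zero in probability.

Conditional probabilities are at most $1$, so the error probability averaged over the ensemble tends to zero. The rate is at least $(R_1+R_2)/\ell$. \hfill$\square$

\end{document}
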